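# The optimality gap of max-scheduling for remote estimation of two Gaussian sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler sees two Gaussian sources and forwards one of them to an estimator, which reconstructs both in mean square. Vasconcelos and Mitra showed that forwarding the observation of larger magnitude is person-by-person optimal when the sources are independent or have equal variances, and conjectured that it is globally optimal. We determine how far this policy is from the global optimum in three regimes, by matching explicit policies with lower bounds that hold for all measurable policies. For independent isotropic sources of dimension $d$ and fixed variances $\sigma_1^2,\sigma_2^2$, the gap has exact order $d^{-3}\vartheta^d$, where $\vartheta=\sqrt e\,\sigma_1\sigma_2/(\sigma_1^2+\sigma_2^2)<1$. For these sources the conjecture thus fails in every dimension, but only by an exponentially small amount. For independent scalar sources with $\sigma_1/\sigma_2\to\infty$, the optimal cost is $\sigma_2^2-(K+o(1))\sigma_2^3/\sigma_1$ for an explicit constant $K\approx1.318$, whereas max-scheduling attains $8/(3\pi)\approx0.849$ in place of $K$. For scalar sources with common variance $\sigma^2$ and correlation $\rho\in[0,1)$, the gap has exact order $\sigma^2(1-\rho)^{3/2}$.

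## I. Introduction

When sensors share a link that carries one packet at a time, a scheduler has to discard data. If it looks at the measurements before deciding, its decision tells the receiver something about what was discarded. Vasconcelos and Mitra [1] isolated this effect in a system with two Gaussian sensors, one scheduler and one estimator. They proposed *max-scheduling*, which forwards the measurement of larger magnitude. They proved that this rule and its conditional mean estimator are best responses to each other when the sources are independent or have equal variances. They conjectured that both pairs are globally optimal, and noted the lack of tools for deciding the question.

Later work has approached the problem from several sides. Suppose that each source has its own estimator, which does not hear the other sensor's packet. Then a rule of max type is globally optimal for independent, symmetric and unimodal vector sources [2]. In the model of [1], the estimate of the missing source may be any function of the received one, and that result does not apply. Locally optimal affine estimators for this model are computed in [3]. The closest work to ours is that of Vasconcelos and Zhang [4], who train nonlinear estimators on samples. For two independent standard sources they report a validation cost of $0.303$, against $0.363$ for max-scheduling, which is numerical evidence against the conjecture. None of these works bounds the optimal cost in the model of [1] from below, so they leave open how much can be gained.

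The obstacle is signaling, as in Witsenhausen's counterexample [5]. For the scalar and vector versions of that problem, information-theoretic arguments determine the optimal cost up to a constant factor [6]. Convex and linear programming relaxations of such team problems are developed in [7], [8]. Our bounds also come from weak duality, in a form that is standard in facility location [9]. The main task is to find dual functions accurate enough to resolve a gap that is much smaller than the cost itself.

### A. Contributions and Organization

Our contributions are the following.

- For independent isotropic sources in $\mathbb R^d$ with fixed variances, we find the gap between max-scheduling and the global optimum up to constant factors that do not depend on $d$.
- For independent scalar sources with a large variance ratio, we find the exact leading term of the optimal saving over open-loop scheduling, and a policy that attains it. Max-scheduling collects about $64\%$ of this saving in the limit.
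- For scalar sources with equal variances, we find the gap up to absolute constant factors for every $\rho\in[0,1)$. It follows that the pair of [1] is never optimal, but is asymptotically optimal as $\rho\to1$.

Section II formulates the problem and Section III states the results. Section IV gives the dual bound. Sections V, VI and VII prove the three theorems, and Section VIII concludes. A lemma on the noncentral chi-square distribution is proved in the Appendix.

### B. Notation

Upper case letters denote random quantities and lower case letters their realizations. We write $\mathbf P$, $\mathbf E$ and $\mathbf 1(\cdot)$ for probability, expectation and indicator, and $a^+=\max\{a,0\}$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Z$ is a standard normal variable or vector. Whenever $i$ and $j$ appear together, $\{i,j\}=\{1,2\}$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

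## II. Problem formulation

Sensor $i$ observes $X_i\in\mathbb R^d$. The $d$ coordinate pairs of $(X_1,X_2)$ are independent, zero-mean and jointly Gaussian, with variances $\sigma_1^2,\sigma_2^2>0$ and correlation coefficient $\rho\in[0,1)$. The case $d=1$ is Problem 1 of [1]. For $d>1$, a packet carries a whole vector, as in [2].

A measurable scheduling policy selects $U=\mathcal U(X_1,X_2)\in\{1,2\}$. A measurable estimation policy then produces $(\hat X_1,\hat X_2)=\mathcal E(U,X_U)$.

**Problem 1.** Determine
$$
\mathcal J^\star=\inf_{\mathcal U,\mathcal E}\mathcal J(\mathcal U,\mathcal E),\qquad 
\mathcal J(\mathcal U,\mathcal E)=\mathbf E\big[\|X_1-\hat X_1\|^2+\|X_2-\hat X_2\|^2\big].
$$

As observed in [1, Lemmas 2 and 3], the estimator may be assumed to reproduce the received source exactly. It is then described by two *representation functions*, where $\eta_i(X_j)$ is the estimate of $X_i$ when $U=j$, and
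$$
\mathcal J^\star=\inf_{\eta_1,\eta_2}\mathbf E\min\{D_1,D_2\},\qquad D_i=\|X_i-\eta_i(X_j)\|^2. \tag{1}
$$

## III. Main results

**Definition 1 (optimality gap).** The max-scheduling policy $\mathcal U^{\max}$ selects $U=1$ if and only if $\|x_1\|\ge\|x_2\|$. Let $\mathcal J^{\max}$ be its cost under the conditional mean estimator. The *optimality gap* is
$$
\Delta=\mathcal J^{\max}-\mathcal J^\star .
$$

For $\rho=0$, the conditional mean estimator is the mean-estimation policy $\eta_1=\eta_2=0$ of [1, Theorem 1]. For $d=1$ and $\sigma_1=\sigma_2$, it is the soft-thresholding policy of [1, Theorem 2]. The conjecture in [1, Remark 2] is that $\Delta=0$ for scalar sources in these two cases.

**Theorem 1.** *Let $\rho=0$ and*
$$
\vartheta=\frac{\sqrt e\,\sigma_1\sigma_2}{\sigma_1^2+\sigma_2^2}\le\frac{\sqrt e}{2}<1 .
$$
*There are constants $c,C>0$, depending only on $\sigma_1$ and $\sigma_2$, such that for every $d\ge1$,*
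$$
c\,d^{-3}\vartheta^d\le\Delta\le C\,d^{-3}\vartheta^d .
$$

**Definition 2.** Let
$$
\mathcal H(y)=y+\frac{\varphi(y)}{\Phi(y)},\qquad K=\frac{4}{3\sqrt{2\pi}}\,\mathbf E\big[\mathcal H(|Z|)^3\big].
$$

Since $\mathcal H(y)>y$ and $\mathbf E|Z|^3=2\sqrt{2/\pi}$, we have $K>8/(3\pi)$. Numerical quadrature gives $K\approx1.318$, a value that is not used in the proofs.

**Theorem 2.** *Let $d=1$, $\rho=0$ and $\kappa=\sigma_1/\sigma_2$. For every $\kappa>0$,*
$$
\mathcal J^\star\ge\sigma_2^2\,(1-K/\kappa).
$$
*As $\kappa\to\infty$,*
$$
\frac{\mathcal J^\star}{\sigma_2^2}=1-\frac K\kappa+O\Big(\frac{\ln\kappa}{\kappa^3}\Big),
\qquad
\frac{\mathcal J^{\max}}{\sigma_2^2}=1-\frac{8}{3\pi\kappa}+O\Big(\frac1{\kappa^3}\Big).
$$

**Theorem 3.** *Let $d=1$ and $\sigma_1=\sigma_2=\sigma$. For every $\rho\in[0,1)$,*
$$
\tfrac1{1500}\,\sigma^2(1-\rho)^{3/2}\le\Delta\le3.2\,\sigma^2(1-\rho)^{3/2}.
$$
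*As $\rho\to1$, both $\mathcal J^\star/\sigma^2$ and $\mathcal J^{\max}/\sigma^2$ equal $2(1-2/\pi)(1-\rho)+O((1-\rho)^{3/2})$.*

**Remark 1.** Let $\rho=0$ and $\sigma_1\ge\sigma_2$. The saving over the open-loop policy that always sends $X_1$ is called the value of information in [1]. For max-scheduling it equals $\mathbf E(\|X_2\|^2-\|X_1\|^2)^+$. By Cramér's theorem, or by the central limit theorem if $\sigma_1=\sigma_2$, this is $(2\sigma_1\sigma_2/(\sigma_1^2+\sigma_2^2))^de^{o(d)}$. Theorem 1 therefore shows that, for any fixed variances, max-scheduling misses a fraction $(\sqrt e/2)^de^{o(d)}$ of the attainable value of information. For $d=1$ and $\kappa\to\infty$, Theorem 2 shows that the missed fraction tends to $1-8/(3\pi K)\approx0.36$.

## IV. A dual lower bound

The minimum in (1) couples the two representation functions. The next lemma separates them, so that each can be optimized one packet at a time. It is a form of the Lagrangian bound for facility location [9].

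**Lemma 1 (Dual bound).** *Let $W_1,W_2$ be integrable functions of $(X_1,X_2)$. Then*
$$
\mathcal J^\star\ge\mathbf E\min\{W_1,W_2\}-\sum_{i=1}^2\mathbf E\Big[\sup_{c\in\mathbb R^d}\mathbf E\big[(W_i-\|X_i-c\|^2)^+\mid X_j\big]\Big].
$$

*Proof.* For each $i$ we have $D_i\ge W_i-(W_i-D_i)^+$. Hence
$$
\min\{D_1,D_2\}\ge\min\{W_1,W_2\}-(W_1-D_1)^+-(W_2-D_2)^+ .
$$
Take expectations, and note that $\eta_i(X_j)$ is constant given $X_j$. ∎

## V. Independent vector observations

In this section $\rho=0$, and implied constants depend only on $\sigma_1$ and $\sigma_2$. Define
$$
T_i=\|X_i\|^2,\qquad h=\frac{\sigma_1^2\sigma_2^2}{\sigma_1^2+\sigma_2^2},\qquad \lambda_i=\frac h{\sigma_i^2},\qquad\lambda=\min\{\lambda_1,\lambda_2\}.
$$
Then $\lambda_1+\lambda_2=1$ and $\mathcal J^{\max}=\mathbf E\min\{T_1,T_2\}$. Both halves of the proof are governed by the point $T_1=T_2=hd$, at which the normalized energy $T_1/\sigma_1^2+T_2/\sigma_2^2$ is half of its mean.

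The density $p_i$ of $T_i$ satisfies
$$
p_i(t)=\frac{t^{d/2-1}e^{-t/(2\sigma_i^2)}}{(2\sigma_i^2)^{d/2}\,\Gamma(d/2)},\qquad(\ln p_i)'(t)=\frac{d-2-t/\sigma_i^2}{2t}, \tag{2}
$$
and is log-concave for $d\ge2$. For $t=hd+O(1)$ and $d\to\infty$, we have $(\ln p_i)'(t)\to\lambda_j/(2h)$ and $(\ln p_i)''(t)=O(1/d)$. Stirling's formula gives $p_1(hd)p_2(hd)\sim\vartheta^d/(4\pi h^2d)$. Therefore,
$$
p_1(t)p_2(t)\asymp\Pi_d:=\vartheta^d/d\qquad\text{for }t=hd+O(1). \tag{3}
$$
We must show that $\Delta\asymp d^{-2}\Pi_d$.

### A. The lower bound on the cost

We first give a condition under which the supremum in Lemma 1 is attained at $c=0$.

**Lemma 2 (Optimality of the zero estimate).** *Let $Z\sim\mathcal N(0,\mathbf I_d)$, $k\in(0,1)$ and $R\ge(1-k)(d+2/k)$. For every $c\in\mathbb R^d$,*
$$
\mathbf E\big(k(R-\|Z\|^2)+2c^{\mathsf T}Z-\|c\|^2\big)^+\le k\,\mathbf E(R-\|Z\|^2)^+ .
$$

*Proof.* See the Appendix. ∎

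For the choice $W_1=W_2=\lambda_1T_1+\lambda_2T_2$, Lemma 2 applies to all packets whose energy exceeds $hd$ by a suitable constant. To obtain the correct power of $d$, we adjust this choice so that the lemma also covers packets of somewhat lower energy.

**Definition 3 (Auxiliary functions).** Let $\delta=\lambda^2/4$ and
$$
\psi(u)=\begin{cases}\min\{u,\delta\},&u\ge0,\\ \max\{\lambda u,-\delta\},&u<0,\end{cases}
\qquad\qquad\omega(u)=\frac2\lambda\,u^+\psi(u).
$$

**Lemma 3.** *If $u\ge v$, then $(\psi(u)+\psi(v))(u-v)\le\omega(u)-\omega(v)$.*

*Proof.* If $u\le0$, the left side is nonpositive and the right side is zero.

If $v\ge0$, the monotonicity of $\psi$ bounds the left side by
$$
2\psi(u)(u-v)\le2\big(u\psi(u)-v\psi(v)\big)\le\omega(u)-\omega(v).
$$

If $v<0<u$, the left side is positive only when $\psi(v)>-\psi(u)\ge-\delta$. In that case $\psi(v)=\lambda v$ and $|v|<u/\lambda$. The left side is then at most $(1+1/\lambda)u\psi(u)\le\omega(u)$. ∎

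*Proof of the upper bound in Theorem 1.* Since $\Delta$ is finite for each $d$, we may assume that $d$ is large. Set
$$
t_0=h\Big(d+\frac4\lambda\Big),\qquad u_j=1-\frac{T_j}{t_0},\qquad k_j=\lambda_j+\psi(u_j),\qquad R_j=T_j+\frac{t_0\,\omega(u_j)}{k_j}.
$$
The last three quantities are functions of $X_j$. They satisfy $\lambda/2\le k_j<1$ and $R_j\ge T_j$. If $u_j\ge0$, then $k_j\ge\lambda_j\ge\lambda$ and $\omega(u_j)/k_j\le2\delta u_j/\lambda^2=u_j/2$, so $R_j\le t_0$.

We apply Lemma 1 with
$$
W_i=T_i+G_j,\qquad G_j=k_j(R_j-T_i)=k_j(T_j-T_i)+t_0\,\omega(u_j).
$$
Thus $W_i-\|X_i-c\|^2=k_j(R_j-T_i)+2c^{\mathsf T}X_i-\|c\|^2$.

*Step 1: the suprema.* Suppose that $u_j\le\delta$. Then $\psi(u_j)\ge\lambda_iu_j$, and so
$$
\frac{R_j}{\sigma_i^2}\ge\frac{T_j}{\sigma_i^2}=\lambda_i(1-u_j)\Big(d+\frac4\lambda\Big)\ge(1-k_j)\Big(d+\frac2{k_j}\Big).
$$
By Lemma 2 with $Z=X_i/\sigma_i$, the supremum over $c$ equals $\mathbf E[G_j^+\mid X_j]$.

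Suppose instead that $u_j>\delta$. Replacing $R_j$ by $t_0$ can only increase the supremum. Lemma 2 applies after this replacement, because $\lambda_i\ge1-k_j$. It bounds the supremum by $t_0\mathbf P(T_i\le t_0)$. Combining the two cases,
$$
\mathcal J^\star\ge\mathbf E\big[\min\{W_1,W_2\}-G_1^+-G_2^+\big]-\epsilon_d, \tag{4}
$$
where
$$
\epsilon_d=t_0\sum_{j=1}^2\mathbf P\big(T_j<(1-\delta)t_0\big)\,\mathbf P(T_i\le t_0).
$$

*Step 2: the integrand.* Suppose that $T_j\le T_i$, so that $u_j\ge u_i$ and $G_i\ge0$. By Lemma 3,
$$
W_i-W_j=t_0\big[\omega(u_j)-\omega(u_i)-(\psi(u_j)+\psi(u_i))(u_j-u_i)\big]\ge0 .
$$
The integrand in (4) therefore equals $W_j-G_i-G_j^+=T_j-G_j^+$. It follows that
$$
\Delta\le\sum_{j=1}^2\mathbf E\big[G_j^+\mathbf 1(T_j\le T_i)\big]+\epsilon_d . \tag{5}
$$

*Step 3: the size of the error.* By (2) and log-concavity, for large $d$ and each $i$,
$$
p_i(t_0-v)\le p_i(t_0)\,e^{-\lambda v/(4h)},\qquad v\ge0. \tag{6}
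$$
With (3), this gives $\epsilon_d=O(d\,e^{-\lambda\delta d/4}\,\Pi_d)$.

The variable $G_j^+\mathbf 1(T_j\le T_i)$ vanishes if $u_j\le0$. If $u_j>0$, we use $R_j\le t_0$, $k_j\ge\lambda$ and $\omega(u_j)\le2u_j^2/\lambda$ to bound its conditional expectation given $X_j$:
$$
\int_{T_j}^{R_j}k_j(R_j-t)\,p_i(t)\,dt\le p_i(t_0)\frac{t_0^2\,\omega(u_j)^2}{2k_j}\le p_i(t_0)\frac{2(t_0-T_j)^4}{\lambda^3t_0^2}.
$$
By (6), each expectation in (5) is at most
$$
\frac{2p_1(t_0)p_2(t_0)}{\lambda^3t_0^2}\int_0^\infty v^4e^{-\lambda v/(4h)}\,dv=O(d^{-2}\Pi_d).
$$
Hence $\Delta=O(d^{-3}\vartheta^d)$. ∎

### B. A matching policy

The construction uses the index $U$ to signal the sign of $X_1^{\mathsf T}X_2$ when both energies are close to $hd$. One representation function points along the received vector and the other points against it.

*Proof of the lower bound in Theorem 1.* Define
$$
M=\lambda_1T_1+\lambda_2T_2,\qquad S=T_2-T_1,\qquad\Theta=\frac{X_1^{\mathsf T}X_2}{\sqrt{T_1T_2}} .
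$$
The pair $(M,S)$ has density $p_1(m-\lambda_2s)\,p_2(m+\lambda_1s)$. The variable $\Theta$ is symmetric and independent of $(T_1,T_2)$, with $\mathbf E\Theta^2=1/d$ and $\mathbf E\Theta^4\le3/d^2$.

First let $d$ be large. Fix a smooth function $\chi\not\equiv0$ supported in $[3/\lambda,4/\lambda]$. For $\varepsilon\in(0,1]$, put
$$
a(t)=\frac\varepsilon d\,\chi\Big(d-\frac th\Big),\qquad\eta_2(x_1)=\lambda_1a(\|x_1\|^2)\,x_1,\qquad\eta_1(x_2)=-\lambda_2a(\|x_2\|^2)\,x_2 .
$$
The implied constants below do not depend on $\varepsilon$. By (3),
$$
A:=\int a(m)^2m^2p_1(m)p_2(m)\,dm\asymp\varepsilon^2\,\Pi_d .
$$

*Step 1: changing the estimator.* Keep the scheduler $\mathcal U^{\max}$. The terms of $D_1$ and $D_2$ that are linear in $\Theta$ average to zero, so the cost exceeds $\mathcal J^{\max}$ by
$$
\sum_{j=1}^2\lambda_j^2\int a(m)^2m\,p_j(m)\,\mathbf P(T_i\le m)\,dm . \tag{7}
$$
On the support of $a$ we have $m=h(d-v)$ with $v\ge3/\lambda$, and hence
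$$
d-2-m/\sigma_i^2=\lambda_jd+\lambda_iv-2\ge\lambda_j(d+1).
$$
Log-concavity and (2) give
$$
\mathbf P(T_i\le m)\le\frac{p_i(m)}{(\ln p_i)'(m)}\le\frac{2m\,p_i(m)}{\lambda_j(d+1)} .
$$
Thus (7) is at most $2A/(d+1)$.

*Step 2: changing the scheduler.* Now select $U=1$ if and only if $S\le2a(M)M\Theta$. Fix $M=m$ in the support of $a$ and $\Theta=\theta$, and write $\zeta=2a(m)m\theta=O(\varepsilon|\theta|)$. The further change in cost is obtained by integrating
$$
\mathcal I(m,\theta)=\int_0^\zeta(D_2-D_1)\,p_1(m-\lambda_2s)\,p_2(m+\lambda_1s)\,ds
$$
over $m$ and averaging over $\theta$. The oriented integral covers both signs of $\zeta$.

With $t_1=m-\lambda_2s$ and $t_2=m+\lambda_1s$, we have
$$
D_2-D_1=s-2\theta\sqrt{t_1t_2}\,\big(\lambda_1a(t_1)+\lambda_2a(t_2)\big)+\lambda_1^2a(t_1)^2t_1-\lambda_2^2a(t_2)^2t_2 .
$$
For $|s|\le|\zeta|$, Taylor's theorem gives
$$
\begin{aligned}
\lambda_1a(t_1)+\lambda_2a(t_2)&=a(m)+O(\varepsilon s^2/d),\\
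\sqrt{t_1t_2}&=m+O(|s|),\\
\lambda_1^2a(t_1)^2t_1-\lambda_2^2a(t_2)^2t_2&=b+O(\varepsilon^2|s|/d),\\
p_1(t_1)p_2(t_2)&=p_1(m)p_2(m)\big(1+gs+O(s^2)\big).
\end{aligned}
$$
Here $b=O(\varepsilon^2/d)$ and $g=O(1)$ depend on $m$, but not on $s$ or $\theta$. Consequently,
$$
D_2-D_1=s-\zeta+b+O\big(\varepsilon^2(|\theta|^3+|\theta|/d)\big)
$$
and
$$
\frac{\mathcal I(m,\theta)}{p_1(m)p_2(m)}=-\frac{\zeta^2}2+b\zeta-\frac{g\zeta^3}6+O\big(\varepsilon^3(\theta^4+\theta^2/d)\big).
$$
The second and third terms are odd in $\theta$, and the support of $a$ has bounded length. The change in cost in this step is therefore $-2A/d+O(\varepsilon^3d^{-2}\Pi_d)$.

Adding the two steps, we obtain
$$
\Delta\ge\frac{2A}{d(d+1)}-O(\varepsilon^3d^{-2}\Pi_d).
$$
Since $A\asymp\varepsilon^2\Pi_d$, a small fixed $\varepsilon$ gives $\Delta\ge c\,d^{-2}\Pi_d$ for all large $d$.

*Step 3: the remaining dimensions.* It now suffices to show that $\Delta>0$ for each fixed $d$. Take $a=\varepsilon\chi$, where $\chi\not\equiv0$ is smooth and supported in $[m_0,2m_0]$. As $m\to0$ we have $\mathbf P(T_i\le m)\sim2m\,p_i(m)/d$. Since $\lambda_1^2+\lambda_2^2<1$, we can fix $m_0$ so small that (7) is at most $2\gamma A/d$ for some $\gamma<1$. With $d$ and $m_0$ fixed and $\varepsilon\to0$, Step 2 again gives a change of $-2A/d+O(\varepsilon^3)$. As $A$ is a positive multiple of $\varepsilon^2$, the total change is negative for small $\varepsilon$. ∎

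## VI. Independent scalar observations

Let $d=1$ and $\rho=0$. By scaling, take $\sigma_2=1$ and $\sigma_1=\kappa$. Write $r=\varphi/\Phi$, so that
$$
\mathbf E[Z\mid Z\le y]=-r(y),\qquad\mathcal H(y)=\mathbf E[y-Z\mid Z\le y]>0 .
$$
Differentiation gives $r'=-r\mathcal H<0$ and $\mathcal H'(y)=1-r(y)\mathcal H(y)=\operatorname{Var}(Z\mid Z\le y)>0$.

**Lemma 4.** *For every $c\in\mathbb R$, we have $\mathbf E\min\{(Z-c)^2,\mathcal H(|Z|)^2\}\ge1$.*

*Proof.* The expectation is continuous and even in $c$, and equals $1$ at $c=0$. We show that it is nondecreasing for $c>0$.

The function $y+\mathcal H(|y|)$ equals $r(-y)$ for $y\le0$. It is therefore an increasing bijection from $\mathbb R$ onto $(0,\infty)$. Let $\ell$ solve $\ell+\mathcal H(|\ell|)=c$. Since $y-\mathcal H(|y|)<0<c$ for all $y$, the inequality $|y-c|<\mathcal H(|y|)$ holds exactly when $y>\ell$. Using $\mathbf E[Z\mid Z>\ell]=\ell+\mathcal H(-\ell)$, the derivative with respect to $c$ is
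$$
2\,\mathbf E\big[(c-Z)\mathbf 1(Z>\ell)\big]=2\Phi(-\ell)\big(\mathcal H(|\ell|)-\mathcal H(-\ell)\big)\ge0 .\qquad∎
$$

*Proof of Theorem 2.* Apply Lemma 1 with $W_1=W_2=W=\mathcal H(|X_2|)^2$. By Lemma 4, the term with $i=2$ is at most $\mathbf EW-1$. The density of $X_1$ is at most $\varphi(0)/\kappa$, and $\int(w-x^2)^+dx=\frac43w^{3/2}$. The term with $i=1$ is therefore at most $K/\kappa$. This proves that $\mathcal J^\star\ge1-K/\kappa$.

For the matching policy, let $L\ge1$ and define
$$
\eta_1(x_2)=L\operatorname{sgn}x_2,\qquad U=2\iff|x_1-L\operatorname{sgn}x_2|<\min\{\mathcal H(|x_2|),L\}.
$$
Let $\eta_2$ be the conditional mean for this scheduler.

If $|x_1|\ge2L$, then $U=1$ and the conditional cost is $1$. If $0<x_1<2L$, then, apart from a null set, $U=1$ exactly when $x_2\le\ell$, where
$$
\ell=\mathcal H^{-1}\big(\max\{|x_1-L|,\mathcal H(0)\}\big)\ge0 .
$$
In this case $\eta_2(x_1)=-r(\ell)$. The event $U=1$ contributes
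$$
\mathcal V(\ell)=\int_{-\infty}^\ell(y+r(\ell))^2\varphi(y)\,dy
$$
to the conditional cost. Because $\int_{-\infty}^\ell(y+r(\ell))\varphi(y)\,dy=0$, we have $\mathcal V'=\mathcal H^2\varphi$. Also $\mathcal V(\infty)=1$. Hence
$$
\mathcal V(\ell)=1-\int_\ell^\infty\mathcal H(y)^2\varphi(y)\,dy=1-\mathbf E\big[W\mathbf 1(U=2)\mid X_1=x_1\big].
$$
The case $-2L<x_1<0$ is symmetric. The cost of the policy is thus exactly
$$
1-\mathbf E\Big[\big(W-(X_1-L\operatorname{sgn}X_2)^2\big)\mathbf 1(U=2)\Big].
$$
The integrand is nonnegative, and the density of $X_1$ on $[-2L,2L]$ is at least $(1-2L^2/\kappa^2)\varphi(0)/\kappa$. Therefore,
$$
\mathcal J^\star\le1-\Big(1-\frac{2L^2}{\kappa^2}\Big)\frac{4\varphi(0)}{3\kappa}\,\mathbf E\big[\mathcal H(|Z|)^3\,\mathbf 1(\mathcal H(|Z|)\le L)\big].
$$
Choose $L=1+3\sqrt{\ln\kappa}$. Since $\mathcal H(y)\le y+1$ for $y\ge0$, we have $\mathbf P(\mathcal H(|Z|)>L)\le\kappa^{-9/2}$. By the Cauchy–Schwarz inequality, removing the indicator changes the expectation by $O(\kappa^{-9/4})$. This gives $\mathcal J^\star\le1-K/\kappa+O(\kappa^{-3}\ln\kappa)$.

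Finally, $\mathcal J^{\max}=1-\mathbf E(X_2^2-X_1^2)^+$. The density of $X_1$ at $x$ is $\varphi(0)/\kappa+O(x^2/\kappa^3)$, so
$$
\mathbf E(X_2^2-X_1^2)^+=\frac{4\varphi(0)}{3\kappa}\,\mathbf E|Z|^3+O(\kappa^{-3})=\frac8{3\pi\kappa}+O(\kappa^{-3}).\qquad∎
$$

**Remark 2.** Max-scheduling sends $X_2$ when $X_1$ falls in a window around the origin. The policy above uses two windows, one for each sign of $X_2$. Moving the windows apart costs little, because the density of $X_1$ is nearly flat. In return, a received value of $X_1$ near $L$ indicates that $X_2$ is probably negative.

## VII. The symmetric correlated case

Let $d=1$ and, by scaling, $\sigma_1=\sigma_2=1$. Write $\alpha=2/\pi$, $\tau=\sqrt{1-\rho^2}$ and $N=X_2-X_1$. We use the classical bound on the Fisher information of a one-bit quantizer, and include a proof for completeness.

**Lemma 5.** *Let $\mathcal Q(m)=\varphi(\Phi^{-1}(m))$, with $\mathcal Q(0)=\mathcal Q(1)=0$. Then $\mathcal Q(m)^2\le\alpha m(1-m)$ on $[0,1]$.*

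*Proof.* The function $\alpha m(1-m)-\mathcal Q(m)^2$ is symmetric about $1/2$. It vanishes at $1/2$ and $1$, and has zero derivative at $1/2$. Its second derivative is $2-2\alpha-2\Phi^{-1}(m)^2$. On $[1/2,1]$ it is therefore first convex and then concave, which forces it to be nonnegative. ∎

*Proof of Theorem 3.* *Step 1: the cost of max-scheduling.* When $\mathcal U^{\max}$ sends $X_j$, we have $X_i=X_j-|N|\operatorname{sgn}X_j$. Estimating $|N|$ by its mean shows that
$$
\mathcal J^{\max}\le\operatorname{Var}|N|=2(1-\alpha)(1-\rho). \tag{8}
$$

*Step 2: the lower bound on the cost.* Apply Lemma 1 with $W_1=W_2=W=N^2+\alpha\tau^2$. Given $X_1=x$, we can write $N=\tau Z+\mu$ with $\mu=-(1-\rho)x$. For the estimate $x+c$,
$$
W-(X_2-x-c)^2=\alpha\tau^2+2cN-c^2 .
$$
This is positive on a half-line of values of $Z$, or on the whole line. Let $m>0$ be the probability of that set. The first moment of $Z$ over it is $\pm\mathcal Q(m)$. The conditional expectation of the positive part is thus
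$$
\begin{aligned}
\alpha\tau^2m+2c\big(\pm\tau\mathcal Q(m)+\mu m\big)-c^2m&\le\alpha\tau^2m+\frac{(\tau\mathcal Q(m)+|\mu|m)^2}{m}\\
&\le\alpha\tau^2+2\varphi(0)\tau|\mu|+\mu^2,
\end{aligned}
$$
where the last step uses Lemma 5. The average of this bound over $X_1$ is $\alpha\tau^2+\alpha\tau(1-\rho)+(1-\rho)^2$. The same bound holds with the sensors interchanged.

Since $\mathbf EW=2(1-\rho)+\alpha\tau^2$ and $\tau^2=2(1-\rho)-(1-\rho)^2$, Lemma 1 gives
$$
\begin{aligned}
\mathcal J^\star&\ge2(1-\alpha)(1-\rho)-2\alpha\tau(1-\rho)-(2-\alpha)(1-\rho)^2\\
&\ge2(1-\alpha)(1-\rho)-3.2\,(1-\rho)^{3/2},
\end{aligned}\tag{9}
$$
because $2\sqrt2\,\alpha+2-\alpha<3.2$. Inequalities (8) and (9) give the upper bound on $\Delta$ and both expansions.

*Step 3: an improvement.* Let $L=\tau/2$ and $\mathbb S=[-L,L]^2$. On $\mathbb S$, the joint density lies between $e^{-1/2}p_0$ and $p_0=1/(2\pi\tau)$. Whatever the estimator, the part of the cost of $\mathcal U^{\max}$ incurred on $\mathbb S$ is at least
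$$
2e^{-1/2}p_0\int_{-L}^L\min_c\int_{-|x|}^{|x|}(y-c)^2\,dy\,dx=\tfrac23e^{-1/2}p_0L^4 .
$$
Under $\mathcal U^{\max}$, the packet has magnitude at most $L$ exactly when $(X_1,X_2)\in\mathbb S$. We may therefore change the scheduler on $\mathbb S$, and the estimator on $[-L,L]$, without affecting the cost outside $\mathbb S$.

We use the strategy from the folklore two-player hat puzzle, in which one player guesses that the colors agree and the other that they differ. On $\mathbb S$, select $U=1$ if and only if $x_1x_2>0$. For $|\xi|\le L$, set
$$
\eta_2(\xi)=\tfrac L2\operatorname{sgn}\xi,\qquad\eta_1(\xi)=-\tfrac L2\operatorname{sgn}\xi .
$$
The estimate of the missing source now has the correct sign almost surely on $\mathbb S$. The cost on $\mathbb S$ is at most $p_0\cdot4L^2\cdot L^2/12=p_0L^4/3$. Since $\tau^2\ge1-\rho$,
$$
\Delta\ge\frac{2e^{-1/2}-1}{3}\,p_0L^4=\frac{2e^{-1/2}-1}{96\pi}\,\tau^3\ge\frac{(1-\rho)^{3/2}}{1500}.\qquad∎
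$$

### A. An illustrative example

Theorem 3 lets us compare the other two designs in [1] with the global optimum as $\rho\to1$.

The decorrelating design of [1, Theorem 3] has cost $\mathbf E\min\{(1+\rho)Z_1^2,(1-\rho)Z_2^2\}$, where $Z_1,Z_2$ are independent standard normal variables. By dominated convergence, this is asymptotic to $1-\rho$.

The linear design of [1, Theorem 4] combines $\mathcal U^{\max}$ with $\eta_i(\xi)=a\xi$. The variables $X_1-X_2$ and $X_1+X_2$ are independent, so $\mathbf E\max\{X_1^2,X_2^2\}=1+\alpha\tau$. The cost of this design is therefore
$$
\min_a\big\{1-\alpha\tau-2a\rho+a^2(1+\alpha\tau)\big\}=\frac{(1-\alpha^2)\tau^2}{1+\alpha\tau}.
$$

| Design in [1] | Limit of cost$/\mathcal J^\star$ as $\rho\to1$ |
|---|---|
| Max-scheduling with soft-thresholding | $1$ |
| Decorrelating transformation | $\pi/(2\pi-4)\approx1.376$ |
| Max-scheduling with linear estimation | $1+2/\pi\approx1.637$ |

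## VIII. Conclusions

Neither policy pair conjectured to be optimal in [1] is optimal, for any admissible choice of parameters. The size of the loss depends on the regime. For independent isotropic vector sources it is exponentially small in the dimension. For scalar sources with equal variances it is a vanishing fraction of the cost as $\rho\to1$. For independent scalar sources with a large variance ratio it is more than a third of the attainable value of information.

*Opportunities for future work.* We have not determined $\mathcal J^\star$ exactly at any fixed parameter value, and the case of two independent standard scalar sources remains open. Theorems 1 and 3 give the order of the gap but not its leading constant. It would also be useful to know whether the gap is exponentially small for correlated vector sources with equal variances. A natural first step is a version of Lemma 2 for Gaussian vectors with nonzero mean.

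## Appendix: Proof of Lemma 2

Let $F_n(t,\nu)$ be the distribution function of a noncentral chi-square variable $V$ with $n$ degrees of freedom and noncentrality $\nu$. Let
$$
\mathcal M_n(t,\nu)=\mathbf E(t-V)^+=\int_0^tF_n(x,\nu)\,dx .
$$
Put $\beta=1-k$ and $\nu=\|c\|^2/k^2$. Completing the square gives
$$
k(R-\|Z\|^2)+2c^{\mathsf T}Z-\|c\|^2=k\big(R+\beta\nu-\|Z-c/k\|^2\big).
$$
It therefore suffices to show that $\mathcal M_d(R+\beta\nu,\nu)$ is nonincreasing in $\nu\ge0$.

*Two identities.* We use the Poisson mixture
$$
F_n(t,\nu)=\sum_{l\ge0}\pi_l\,F_{n+2l}(t,0),\qquad\pi_l=e^{-\nu/2}\frac{(\nu/2)^l}{l!}.
$$
The central chi-square densities $f_n$ satisfy $F_n(t,0)-F_{n+2}(t,0)=2f_{n+2}(t)$ and $tf_n(t)=nf_{n+2}(t)$. We omit the arguments $(t,\nu)$ below. Integrating and mixing the first relation gives $\mathcal M_n-\mathcal M_{n+2}=2F_{n+2}$. Hence
$$
\partial_\nu\mathcal M_d=\tfrac12(\mathcal M_{d+2}-\mathcal M_d)=-F_{d+2}, \tag{10}
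$$
and $\mathcal M_d=2\sum_{l\ge1}F_{d+2l}$. For $n=d$, the second relation gives $\mathbf E[V\mathbf 1(V\le t)]=dF_{d+2}+\nu F_{d+4}$. Adding the last two formulas, we obtain
$$
tF_d=dF_{d+2}+\nu F_{d+4}+2\sum_{l\ge1}F_{d+2l}. \tag{11}
$$

*Log-concavity.* For $t>0$, the sequence $(F_{d+2l})_{l\ge0}$ is log-concave. Properties of this kind are known for the Marcum $Q$-function [10], and a direct argument is short. The sequence
$$
b_l=2f_{d+2l+2}(t)=\frac{e^{-t/2}(t/2)^{d/2+l}}{\Gamma(d/2+l+1)},\qquad l\ge0,
$$
extended by zero to $l<0$, is log-concave. For $l\ge0$,
$$
F_{d+2l}=\sum_{n,n'\ge0}\pi_n\,b_{l+n+n'} .
$$
This is the convolution of $b$ with the reflected Poisson weights and with the indicator of the nonpositive integers. All three sequences are log-concave and have no internal zeros. Convolution preserves this property [11], and truncation extends that result from finite sequences to the present ones.

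*Conclusion.* Let $t=R+\beta\nu$ and $q=F_{d+2}/F_d\in(0,1)$. Log-concavity gives $F_{d+2l}\le q^lF_d$, so (11) implies
$$
t\le dq+\nu q^2+\frac{2q}{1-q}.
$$
If $q<\beta$, the right side is smaller than $\beta(d+2/k)+\beta\nu\le t$, which is impossible. Thus $q\ge\beta$, and (10) yields
$$
\frac{\mathrm d}{\mathrm d\nu}\mathcal M_d(R+\beta\nu,\nu)=\beta F_d-F_{d+2}\le0 .\qquad∎
$$
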